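# Estimating the error distribution on the whole line in general transformation models: minimax rates and a two-moment threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model $\Lambda(Y)=\mathbf X\beta+\varepsilon$, with the increasing function $\Lambda$ and the error distribution $F$ both unknown, $F$ is known to be estimable at rate $n^{-1/2}$ on finite intervals. We determine the minimax rate in the supremum norm over the whole line, for every bound on the tails of $F$. We take $\beta$ as known and $\mathbf X\beta$ as bounded, with a density bounded below on a given interval. The error density is bounded and unimodal, or satisfies a weaker shape condition. No smoothness is required. For tails of order $t^{-\alpha}$ the rate is $n^{-1/2}$ if $\alpha>2$, $(n^{-1}\log\log n)^{1/2}$ if $\alpha=2$, and $n^{-\alpha/(\alpha+2)}$ if $\alpha<2$. One rank estimator attains all these rates and obeys an exponential inequality for every $n$. If the error also has finite variance and a continuous density, the estimator converges weakly to a Gaussian process on the whole line.

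*Key words and phrases.* General transformation model, error distribution, heavy tails, minimax rate, ranks, weak convergence.

## 1. Introduction

The general transformation model is

$$\Lambda(Y)=Z+\varepsilon,\qquad Z=\mathbf X\beta. \tag{1}$$

Here $\Lambda$ is unknown and strictly increasing. The error $\varepsilon$ is independent of $\mathbf X$ and has an unknown continuous distribution function $F$ with $F(0)=1/2$. Like Ye and Duan (1997), we treat $\beta$ as known. An estimated $\beta$ is considered in Section 4.

Horowitz (1996) constructed $n^{-1/2}$-consistent estimators of $\Lambda$ and $F$ from kernel derivatives. Ye and Duan (1997) replaced the derivatives by shifted conditional quantiles. For twice differentiable $\Lambda$ and $F$, they proved weak convergence at rate $n^{-1/2}$ on any fixed finite interval. Later work treated censoring [Gørgens and Horowitz (1999)], rank estimation of $\Lambda$ without smoothing [Chen (2002)], shift restrictions [Klein and Sherman (2002)], and nonparametric regression functions [Chiappori, Komunjer and Kristensen (2015), Colling and Van Keilegom (2019)]. Yu, Li, Chen, Yuan and Qin (2021) estimated the distribution of a difference of two errors, pointwise at rate $n^{-1/2}$. These limit theorems are pointwise or hold on compact sets.

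If $\Lambda$ is known, no such restriction is needed. The inequality of Dvoretzky, Kiefer and Wolfowitz (1956) gives the rate $n^{-1/2}$ on the whole line, whatever the tails. For parametric $\Lambda$, weak convergence of residual empirical processes is proved by Heuchenne, Samb and Van Keilegom (2015) and Neumeyer, Noh and Van Keilegom (2016). For nonparametric $\Lambda$, we know of no corresponding result on the whole line, and of no lower bound showing an obstruction.

The difficulty is that a bounded index supplies only a short unit of measurement. A distant quantile of $F$ must be reached in many steps, and their errors accumulate. We find the exact order of this accumulation. Suppose that the density of $Z$ is bounded below on an interval and that $F$ satisfies the shape condition in Assumption 2. Then one estimator attains an explicit rate $r_n(T)$ under every tail bound $T$ (Theorem 1). For bounded $Z$, no estimator does better (Theorem 2). A finite variance is enough for the rate $n^{-1/2}$, whereas the rate for Cauchy tails is $n^{-1/3}$. With finite variance and a continuous error density, weak convergence also extends to the whole line (Theorem 3). None of our upper bounds or limit theorems requires a derivative of $\Lambda$ or of a density.

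The construction takes from Ye and Duan (1997) the equal weighting of cells, the shifting of quantiles, and the idea of splicing estimates to extend their range. Matching the quantiles of two samples goes back to Doksum (1974). Such maps are iterated in the identification arguments of D'Haultfœuille and Février (2015) and Torgovitsky (2015). The main new ingredient is a bound on the propagation of error through an unlimited number of steps, together with a matching lower bound.

Section 2 defines the estimators and Section 3 states their properties. Section 4 discusses implementation and extensions. The proofs are in the Appendix.

## 2. The algorithm

Suppose that $Z$ has a density bounded below on a given interval. After an affine change of units in (1), we may take this interval to be $[-3/2,3/2]$. Put $G(y\mid z)=F(\Lambda(y)-z)$. Averaging over a window of length one gives, for $|s|\le1$,

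$$G_s(y):=\int_{s-1/2}^{s+1/2}G(y\mid z)\,dz=H(\Lambda(y)-s),\qquad H(v):=\int_{-1/2}^{1/2}F(v-u)\,du. \tag{2}$$

The distribution $H$ has the continuous density $h(v)=F(v+1/2)-F(v-1/2)$ and a median $\mu\in[-1/2,1/2]$. If $\Lambda$ is invertible and $Q(x)=\Lambda^{-1}(x+\mu)$, then

$$G_s(Q(s))=\tfrac12,\qquad G_{\pm1}(Q(x\pm1))=G_0(Q(x)),\qquad \int_{-1/2}^{1/2}G(Q(z+t)\mid z)\,dz=F(t+\mu). \tag{3}$$

These identities are exact although the window does not shrink. Its only effect is the constant $\mu$, which can be removed at the end. The estimators are the sample versions of (3).

**(A1)** Divide $[-3/2,3/2]$ into cells of length $1/J$, where $J=\lceil n^{2/3}\rceil$. Let $I(z)$ be the cell containing $z$ and $\#I(z)$ the number of $Z_i$ in it. Put

$$w_i(z)=\frac{1(Z_i\in I(z))}{\#I(z)},\qquad \hat G(y\mid z)=\sum_iw_i(z)1(Y_i\le y),\qquad \hat G_s(y)=\int_{s-1/2}^{s+1/2}\hat G(y\mid z)\,dz,$$

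and $\hat G_s^{-1}(p)=\min\{Y_i:\hat G_s(Y_i)\ge p\}$. If some cell is empty, output $\hat F\equiv1/2$ and $\hat\Lambda\equiv0$.

**(A2)** For $|s|\le1$, put $\hat Q(s)=\hat G_s^{-1}(1/2)$.

**(A3)** Extend $\hat Q$ to the whole line by $\hat Q(x\pm1)=\hat G_{\pm1}^{-1}\{\hat G_0(\hat Q(x))\}$ for $\pm x>0$.

**(A4)** Put

$$\tilde F(t)=\int_{-1/2}^{1/2}\hat G(\hat Q(z+t)\mid z)\,dz. \tag{4}$$

Put $\tilde\Lambda(y)=\inf\{x\ge0:\hat Q(x)\ge y\}$ if $y\ge\hat Q(0)$, and $\tilde\Lambda(y)=\sup\{x\le0:\hat Q(x)\le y\}$ otherwise. Infinite values are allowed.

**(A5)** Let $\hat m=\inf\{t\in[-1/2,1/2]:\tilde F(t)\ge1/2\}$, with $\hat m=1/2$ if the set is empty. The estimators are

$$\hat F(t)=\tilde F(t+\hat m),\qquad \hat\Lambda(y)=\tilde\Lambda(y)-\hat m.$$

The estimator $\hat F$ depends on the responses only through their ranks. The algorithm has no stopping rule and uses no information about the tails.

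## 3. Theoretical results

**Assumption 1.** The pairs $(Z_i,Y_i)$, $i\le n$, are independent observations from (1). The index $Z$ has a density $d$ with $d\ge m_d>0$ on $[-3/2,3/2]$.

**Assumption 2.** $F$ has a density $f$ such that, for some $K\ge2$:

(a) $f\le K$ everywhere and $f\ge1/K$ on $[-1/K,1/K]$;

(b) $f(t)\le Kf(s)$ whenever $s$ lies between $0$ and $t$.

Every bounded unimodal density with median zero satisfies Assumption 2 for some $K$. So does every positive continuous density that is monotone in each tail. Jumps and bounded support are allowed. Section 4 shows that (b) cannot simply be dropped.

A *tail bound* is a sequence $T$ with $1=T_0\ge T_1\ge\dots\ge0$. Let $\mathcal F(K,T)$ be the class of distributions with median zero that satisfy Assumption 2 and $P(|\varepsilon|>2^k)\le T_k$ for all $k$. Define

$$r_n(T)=\sup_{\mathcal K}\ \min_{k\in\mathcal K}\ \min\left\{T_k,\ 2^k\sqrt{\frac{T_k\log(e|\mathcal K|)}{n}}\right\}, \tag{5}$$

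where $\mathcal K$ ranges over the nonempty finite subsets of $\{0,1,2,\dots\}$. The choice $\mathcal K=\{0\}$ shows that $r_n(T)\ge n^{-1/2}$.

In (5), $2^k(T_k/n)^{1/2}$ is the error accumulated at distance $2^k$. It is capped by the mass $T_k$ lying beyond that distance. The logarithm is the cost of a maximum over $|\mathcal K|$ scales.

Write $\|\cdot\|$ for the supremum norm on $\mathbb R$, and put

$$\ell_n=\|\hat F-F\|+\sup_y|F(\hat\Lambda(y))-F(\Lambda(y))|.$$

**Theorem 1.** *Let Assumption 1 hold and let $F\in\mathcal F(K,T)$. There are constants $C,c>0$, depending only on $K$ and $m_d$, such that for all $n\ge1$ and $\lambda>0$,*

$$P\{\ell_n>\lambda r_n(T)\}\le Ce^{-c\lambda^2}+Ce^{-cn^{1/3}}. \tag{6}$$

*In particular, $E\ell_n\le Cr_n(T)$.*

The constants do not depend on $T$, so the theorem applies with the true tail probabilities of $F$.

**Theorem 2.** *Let $Z$ have any fixed distribution with $|Z|\le B$, and let $K\ge4$. There is a constant $c>0$, depending only on $B$, such that for every $n$, every tail bound $T$ and every estimator $F_n^*$,*

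$$\sup_{\Lambda,\ F\in\mathcal F(K,T)}E\|F_n^*-F\|\ge c\,r_n(T).$$

*This remains true when the supremum is restricted to infinitely differentiable unimodal densities and infinitely differentiable $\Lambda$ with $1/2\le\Lambda'\le2$.*

Thus, under Assumption 1 with $Z$ bounded and $K\ge4$, the minimax risk is of exact order $r_n(T)$. Smoothness assumptions of the kind made by Ye and Duan do not remove the obstruction.

**Corollary 1.** (a) *If $T_k=2^{-\alpha k}$ with $\alpha>0$, then as $n\to\infty$,*

$$r_n(T)\asymp\begin{cases}n^{-1/2},&\alpha>2,\\ (n^{-1}\log\log n)^{1/2},&\alpha=2,\\ n^{-\alpha/(\alpha+2)},&\alpha<2.\end{cases}$$

(b) *We have $r_n(T)=O(n^{-1/2})$ if and only if, for some $\gamma>0$,*

$$\sum_{k:\,T_k>0}\exp\{-\gamma/(4^kT_k)\}<\infty. \tag{7}$$

(c) *Under Assumptions 1 and 2, $E\ell_n\le C\{(1+E\varepsilon^2)/n\}^{1/2}$, where $C$ depends only on $K$ and $m_d$.*

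For Cauchy errors, one of the three cases simulated by Ye and Duan, Theorem 1 gives the rate $n^{-1/3}$. For bounded $Z$, this rate cannot be improved even over a small neighborhood of the Cauchy law. See the remark after Lemma 5.

We turn to the limit distribution. Define

$$A_n(s,v)=n^{-1/2}\sum_{i:\,|Z_i-s|\le1/2}\frac{1(Z_i+\varepsilon_i\le v+s)-F(v+s-Z_i)}{d(Z_i)},\qquad B_n(t)=n^{-1/2}\sum_{i:\,|Z_i|\le1/2}\frac{1(\varepsilon_i\le t)-F(t)}{d(Z_i)}.$$

Put $R_n(s)=-A_n(s,\mu)/h(\mu)$ for $|s|\le1$. As long as the denominators are positive, put

$$R_n(x\pm1)=R_n(x)+\frac{A_n(0,x+\mu)-A_n(\pm1,x+\mu)}{h(x+\mu)},\qquad \pm x>0.$$

Finally, let

$$W_n(t)=B_n(t)+f(t)\int_{-1/2}^{1/2}R_n(t+z-\mu)\,dz.$$

Each of these processes is a normalized sum of independent, identically distributed, centered terms. The two parts of $W_n$ are the error with $\Lambda$ known and the cost of estimating $\Lambda$.

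**Theorem 3.** *Let Assumption 1 hold.*

(a) *Suppose that $F$ has a continuous positive derivative $f$ on an open interval $(b_-,b_+)$ containing $0$. Then*

$$n^{1/2}\{\hat F(t)-F(t)\}=W_n(t)-\frac{f(t)}{f(0)}W_n(0)+o_P(1), \tag{8}$$

$$n^{1/2}\{\hat\Lambda(y)-\Lambda(y)\}=-R_n(\Lambda(y)-\mu)+\frac{W_n(0)}{f(0)}+o_P(1). \tag{9}$$

*These hold uniformly for $t$ in compact subsets of $(b_-,b_+)$ and for $\Lambda(y)$ in compact subsets of $(b_--3/2,\,b_++3/2)$. On such sets the two processes converge weakly, and jointly, to centered Gaussian processes.*

(b) *Suppose that Assumption 2 holds and that $f$ is continuous on $\mathbb R$. Suppose also that (7) holds for every $\gamma>0$ with $T_k=P(|\varepsilon|>2^k)$, $k\ge1$; this is so if $E\varepsilon^2<\infty$. Then $n^{1/2}(\hat F-F)$ converges weakly in $\ell^\infty(\mathbb R)$ to a centered Gaussian process whose paths are continuous and vanish at $\pm\infty$.*

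Part (a) gives conclusions of the type in Ye and Duan's Theorems 1 and 2, with no smoothness of $\Lambda$ and one derivative of $F$. Part (b) removes the restriction to finite intervals for $\hat F$.

*Outline of the proofs.* A step of (A3) taken at level $v$ has a probability error of order $\{(1-H(v))/n\}^{1/2}$. Its effect on $\hat F(t)$ is multiplied by about $f(t)/h(v)$. Assumption 2 makes this factor small exactly where the error is large. As a result, each of the roughly $t$ steps contributes no more than the sampling error of a tail probability near $t/2$. For the lower bound, we deform $F$ at distance $2^k$ and undo the deformation through $\Lambda$. The two changes cancel up to a relative error of order $2^{-k}$.

## 4. Implementation and extensions

A value $\hat Q(x)$ requires at most $1+|x|$ weighted quantiles. The function $\hat F$ need not be monotone. Replacing it by $\sup_{u\le t}\hat F(u)$ makes it so without increasing $\|\hat F-F\|$.

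The rate in Theorem 1 is preserved when $\beta$ is estimated, under a fixed scale normalization. The maximum rank correlation estimator can be used, under the conditions of Sherman (1993).

**Corollary 2.** *Let the pairs $(\mathbf X_i,Y_i)$ be independent observations from (1), with $\mathbf X$ bounded and $F\in\mathcal F(K,T)$. Suppose that $\mathbf Xb$ has a density at least $m_d$ on $[-3/2,3/2]$ for all $b$ near $\beta$. Let $\hat\beta=\beta+O_P(n^{-1/2})$ be computed from an independent sample. If (A1) uses $\mathbf X_i\hat\beta$ in place of $Z_i$, then $\ell_n=O_P(r_n(T))$.*

Some condition like Assumption 2(b) is needed even for identification. Let $|Z|\le3/2$, and let $g$ be an even density on $[-1,1]$. Consider the error densities $\frac23g+\frac16g(\cdot-a)+\frac16g(\cdot+a)$ for $a=6$ and $a=7$. In each case $Z+\varepsilon$ lies in three disjoint intervals. An increasing map can translate the outer two and fix the middle one. Both densities therefore produce the same law of $(Z,Y)$ with suitable transformations.

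We make no claim that the limit variances in Theorem 3 are the smallest possible. Theorem 2 also leaves open the optimal rate for an unbounded index, which can carry direct information about the tails.

## APPENDIX

Put $V_i=Z_i+\varepsilon_i$, $q(x)=\Lambda(\hat Q(x))$, $S=1-F$, $\bar H=1-H$ and $\bar w_i=\int w_i(z)\,dz$.

Let $\Omega_n$ be the event that every cell contains at least $m_dn/(2J)$ observations. Chernoff's bound gives $P(\Omega_n^c)\le3J\exp\{-m_dn/(8J)\}$. On $\Omega_n$, with $\rho=1/J$ and $A=\max(1,2/m_d)$,

$$w:=\max_i\bar w_i\le A/n,\qquad |Z_i-z|\le\rho\le An^{-1/2}\ \text{ whenever }w_i(z)>0. \tag{10}$$

Unless stated otherwise, the constants $C,c$ depend only on $K$ and $A$ and may change from line to line. Define

$$e_s(v)=\int_{s-1/2}^{s+1/2}\sum_iw_i(z)1(V_i\le v+s)\,dz-H(v).$$

There are almost surely no ties, so the jumps of $\hat G_s$ are at most $w$. Steps (A2) and (A3) therefore give

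$$|H(q(s)-s)+e_s(q(s)-s)-\tfrac12|\le w,\qquad |s|\le1, \tag{11}$$

$$|H(v)+e_{\pm1}(v)-H(u)-e_0(u)|\le w\quad\text{for }u=q(x),\ v=q(x\pm1)\mp1,\ \pm x>0. \tag{12}$$

These relations are symmetric under reflection, so it suffices to treat right tails. We use the following random quantities:

$$\xi=w+\sup_{|s|\le1,\,v}|e_s(v)|,\qquad \omega(\tau)=w+\max_{s\in\{-1,0,1\}}\sup_v\frac{\tau|e_s(v)|}{\tau+\min\{H(v),\bar H(v)\}},$$

$$\eta_k=\sup_{l\ge k}\min\{T_l,\,2^l\omega(T_l)\},\qquad D=\sup_{x,\ |z|\le1/2}|F(q(x)-z)-F(x+\mu-z)|,$$

$$U(p)=\int_{-1/2}^{1/2}\sum_iw_i(z)1\{F(\varepsilon_i)\le p\}\,dz-p\quad(0\le p\le1),\qquad \xi'=\sup_p|U(p)|.$$

Terms of $\eta_k$ with $T_l=0$ are zero. The function $\omega$ is nondecreasing, with $\omega\le\xi$ and $\omega(a\tau)\le a\,\omega(\tau)$ for $a\ge1$. Lemmas 1–6 are proved after the main results.

**Proof of Theorem 1.** Condition on a design satisfying (10). Fix $t$, and suppose that

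$$|F(q(z+t-\mu)-z)-F(t)|\le D'\quad\text{for all }|z|\le1/2.$$

Put $D''=D'+K\rho$. The indicator $1\{\varepsilon_i\le q(z+t-\mu)-Z_i\}$ occurring in $\tilde F(t-\mu)$ lies between $1\{F(\varepsilon_i)<F(t)-D''\}$ and $1\{F(\varepsilon_i)\le F(t)+D''\}$. Hence

$$|\tilde F(t-\mu)-F(t)|\le D''+\sup\{|U(p)|:|p-F(t)|\le2D''\}. \tag{13}$$

Taking $D'=D$ gives $\Delta:=\|\tilde F(\cdot-\mu)-F\|\le D+K\rho+\xi'$.

If $\Delta<1/(2K^2)$, Assumption 2(a) and (A5) give $|\hat m+\mu|\le K\Delta$. Then $\|\hat F-F\|\le(1+K^2)\Delta$.

Next let $y\ge\hat Q(0)$ and $x^*=\tilde\Lambda(y)$. There are points $x\to x^*$ with $q(x)\le\Lambda(y)$. If $x^*<\infty$, there are also points $x\to x^*$ with $q(x)\ge\Lambda(y)$. Taking $z=0$ in the definition of $D$ yields

$$|F(x^*+\mu)-F(\Lambda(y))|\le D.$$

This also holds for $x^*=\infty$, and by symmetry for $y<\hat Q(0)$. Replacing $x^*+\mu$ by $\hat\Lambda(y)$ costs at most $K|\hat m+\mu|$.

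Since $\ell_n\le2$, we conclude that $\ell_n\le C(D+\rho+\xi')$ whatever the size of $\Delta$. By Lemma 4(d),

$$\ell_n\le C(\xi+\xi'+\rho+\eta_0).$$

Write $r=r_n(T)$ and $a_k=2^kT_k^{1/2}$. The set $\{k:T_k>r\}$ is finite, since otherwise a singleton would give a value larger than $r$ in (5). List it as $k_1,k_2,\dots$ with $a_{k_j}$ nonincreasing. Taking $\mathcal K=\{k_1,\dots,k_j\}$ in (5) gives $a_{k_j}^2\log(ej)\le nr^2$. For $\lambda\ge2$, Lemma 2(c) now yields

$$P(\eta_0>C\lambda r)\le C\sum_{j\ge1}(ej)^{-\lambda^2}\le Ce^{-\lambda^2}.$$

Together with Lemma 2(a) and $r\ge n^{-1/2}$, this gives $P(\ell_n>C\lambda r)\le Ce^{-\lambda^2}$ for $2\le\lambda\le n^{1/2}$. For other $\lambda$ this bound is trivial. Adding $P(\Omega_n^c)$ proves (6). Integration, with $\ell_n\le2$, gives the bound on $E\ell_n$. □

**Proof of Theorem 2.** Here the constants depend only on $B$. Choose $\mathcal K$ in (5) with value $r\ge r_n(T)/2$. Put $N=|\mathcal K|$ and

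$$\tau_k=\max\{r,\ nr^24^{-k}/\log(eN)\},\qquad k\in\mathcal K.$$

Then $r\le\tau_k\le T_k$. We claim that there is a subset $\mathcal K'$, of size $M\ge1$, such that for every $k\in\mathcal K'$,

$$\frac{nr^2}{4^k\tau_k}\le2\log(eM),\qquad \sum_{j\in\mathcal K',\,j\ge k}\tau_j\le\frac43\tau_k. \tag{14}$$

If $\tau_k>r$ for at least $N/2$ indices, take those indices. On them $\tau_k$ is proportional to $4^{-k}$, and $\log(eN)\le2\log(eM)$.

Otherwise, $N'>N/2$ indices have $\tau_k=r$. Each of these satisfies $nr4^{-k}\le\log(eN)$. The largest of them therefore satisfies $nr4^{-k}\le4^{1-N'}\log(2eN')\le2$. Take this single index. The claim follows.

Fix an even, infinitely differentiable density $g$ supported on $[-1,1]$, constant on $[-1/2,1/2]$, and with $g'<0$ on $(1/2,1)$. Then $1/2\le g(0)\le1$. Put $\pi_k=\tau_k/4$ and

$$f_0(x)=\Big(1-\sum_{k\in\mathcal K'}\pi_k\Big)2g(2x)+\sum_{k\in\mathcal K'}\pi_k2^{-k}g(2^{-k}x).$$

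By (14), $\sum\pi_k\le1/3$ and $\sum_{k>j}\pi_k\le T_j$ for all $j\geq0$. The density $f_0$ is even, unimodal, at most $2$, and at least $2/3$ on $[-1/4,1/4]$. Thus $F_0\in\mathcal F(4,T)$.

Let $k\in\mathcal K'$ and $L=2^k$. On $[0.6L,0.9L]$ the components of $f_0$ at smaller scales vanish. Those at larger scales are constant, with total height at most $\tau_k/L$. So Lemma 5 applies with $\tau=\tau_k$ and an absolute constant $A_0$.

Use that lemma with $\theta=\kappa r/\tau_k$, where $\kappa$ is a small constant, to obtain a pair $(F_k^\dagger,\Lambda_k^\dagger)$. The density of $F_k^\dagger$ is smooth and unimodal, and $F_k^\dagger=F_0$ outside $[0.7L,0.8L]$. Hence $F_k^\dagger\in\mathcal F(4,T)$.

The intervals for different $k$ are disjoint. Consequently $F_0$ and the $F_k^\dagger$ are at mutual distances at least $\kappa r/A_0$. The Kullback–Leibler divergence of the $k$th sample law from that under $(F_0,\mathrm{id})$ is at most

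$$Cn\kappa^2r^2/(4^k\tau_k)\le2C\kappa^2\log(eM).$$

Choose $\kappa$ so that this is at most $\log(eM)/25$.

If $M\ge2$, the divergences are at most $(\log M)/10$. Theorem 2.5 of Tsybakov (2009) then says that every estimator errs by at least half the separation, under one of the hypotheses, with probability at least

$$\frac{\sqrt M}{1+\sqrt M}\Big\{\frac45-(5\log M)^{-1/2}\Big\}\ge\frac18.$$

If $M=1$, the same conclusion follows from the two-point bound and Pinsker's inequality. □

**Proof of Corollary 1.** With $a_k=2^kT_k^{1/2}$, the sequence $n^{1/2}r_n(T)$ increases to

$$\Gamma=\sup_{\mathcal K}\min_{k\in\mathcal K}a_k\{\log(e|\mathcal K|)\}^{1/2}.$$

If $\Gamma<\infty$, then $a_k\to0$, and the $j$th largest $a_k^2$ is at most $\Gamma^2/\log(ej)$. So (7) holds with $\gamma=2\Gamma^2$. Conversely, suppose that the sum in (7) equals $\Sigma<\infty$. Then $a_k\to0$ and $|\mathcal K|\exp(-\gamma/\min_{\mathcal K}a_k^2)\le\Sigma$, whence $\Gamma<\infty$. This proves (b).

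Since $\log(eN)\le N$, we have $\Gamma^2\le\sum a_k^2$. This settles $\alpha>2$ in (a). It also proves (c), because

$$\sum_{k\ge1}4^kP(|\varepsilon|>2^k)\le\tfrac43E\varepsilon^2.$$

For $\alpha=2$, $r_n(T)=\sup_N\min\{4^{1-N},(n^{-1}\log(eN))^{1/2}\}$. Values $N>1+\log_4n$ contribute at most $1/n$, and $N\approx\frac14\log_4n$ attains the stated order.

For $\alpha<2$, a set of size $N$ with smallest element $k$ contributes at most

$$\min\{2^{-\alpha(k+N-1)},\ 2^{k(1-\alpha/2)}(n^{-1}\log(eN))^{1/2}\}.$$

The geometric mean of these two terms, with weights $(2-\alpha)/(2+\alpha)$ and $2\alpha/(2+\alpha)$, is free of $k$. It is $O(n^{-\alpha/(\alpha+2)})$ uniformly in $N$. A singleton with $2^k\asymp n^{1/(\alpha+2)}$ attains this order. □

**Proof of Corollary 2.** Condition on $\hat\beta$ and the $\mathbf X_i$. Outside an event of arbitrarily small limiting probability, (10) holds for some fixed $A$, with $\rho=1/J+\max_i|\mathbf X_i(\hat\beta-\beta)|$. The conditional part of the proof of Theorem 1 uses only (10), the identity $\sum_iw_i(z)=1$, and the fact that each $w_i$ is constant on one cell and zero elsewhere. It therefore applies unchanged. □

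**Proof of Theorem 3(a).** We have $|\mu|<1/2$, and $h$ is continuous and positive on $(b_--1/2,\,b_++1/2)$. The conditional mean of $e_s(v)+H(v)$ given the design lies between $H(v-\rho)$ and $H(v+\rho)$. Since $h\le1$ and $n^{1/2}\rho\to0$, Lemma 6 gives

$$n^{1/2}e_s(v)=A_n(s,v)+o_P(1)$$

uniformly. Moreover, $A_n$ is bounded in probability and asymptotically equicontinuous.

Put $\delta(x)=q(x)-x-\mu$. By (11), $\delta=O_P(n^{-1/2})$ uniformly on $[-1,1]$. Expanding $H$ at $\mu$ then gives

$$n^{1/2}\delta(x)=R_n(x)+o_P(1) \tag{15}$$

on that interval.

Suppose that (15) holds uniformly on a set of $x>0$ for which $x+\mu$ stays in a compact subset of $(b_--1/2,\,b_++1/2)$. Then (12) first gives $\delta(x+1)=O_P(n^{-1/2})$. By equicontinuity it then gives

$$h(x+\mu)\,n^{1/2}\{\delta(x+1)-\delta(x)\}=A_n(0,x+\mu)-A_n(1,x+\mu)+o_P(1).$$

The argument for $x<0$ is the same. After finitely many steps, (15) holds uniformly for $x+\mu$ in any compact subset of $(b_--3/2,\,b_++3/2)$.

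At $x=0$ the recursion for $R_n$ reproduces the initial values $R_n(\pm1)$, so its pieces join at the integers. Thus $R_n$, a bounded linear function of $A_n$, converges weakly on these sets to a continuous Gaussian process.

Next,

$$\tilde F(t-\mu)=\int_{-1/2}^{1/2}\sum_iw_i(z)1\{\varepsilon_i\le t+\delta(z+t-\mu)+z-Z_i\}\,dz.$$

Let $t$ range over a compact subset of $(b_-,b_+)$. Split $[-1/2,1/2]$ into $M$ equal intervals. Let $\delta_l(t)$ be $\rho$ plus the supremum of $\delta(z+t-\mu)$ over the $l$th interval. Monotonicity of the indicators and Lemma 6 give, uniformly in $t$,

$$\tilde F(t-\mu)\le F(t)+n^{-1/2}B_n(t)+f(t)M^{-1}\sum_l\delta_l(t)+o_P(n^{-1/2}).$$

The analogous lower bound holds with infima. Letting $n\to\infty$ and then $M\to\infty$, and using (15) and the equicontinuity of $R_n$, we obtain

$$n^{1/2}\{\tilde F(t-\mu)-F(t)\}=W_n(t)+o_P(1). \tag{16}$$

On $[-1/2,1/2]$, the function $\tilde F$ involves $\hat Q$ only on $[-1,1]$. The same bracketing and the continuity of $F$ show that $\tilde F\to F(\cdot+\mu)$ uniformly there, in probability. Hence $\hat m\to-\mu$, which is an interior point. With probability tending to one, $\tilde F-1/2$ takes both negative and nonnegative values arbitrarily close to $\hat m$. So (16) yields

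$$n^{1/2}(\hat m+\mu)=-W_n(0)/f(0)+o_P(1).$$

Applying (16) at $t+\hat m+\mu$ proves (8).

Finally, (15) and (A4) give $\tilde\Lambda(y)=\Lambda(y)-\mu+O_P(n^{-1/2})$ uniformly. Arbitrarily close to $\tilde\Lambda(y)$ there are points with $q\le\Lambda(y)$ and points with $q\ge\Lambda(y)$. Therefore

$$n^{1/2}\{\tilde\Lambda(y)+\mu-\Lambda(y)\}=-R_n(\Lambda(y)-\mu)+o_P(1),$$

and (9) follows. Joint weak convergence is a consequence of Lemma 6. □

**Proof of Theorem 3(b).** If $E\varepsilon^2<\infty$, then $\sum4^kT_k<\infty$, which implies (7) for every $\gamma$.

By continuity and Assumption 2(b), $\{f>0\}$ is an open interval $(b_-,b_+)$. We show that, for every $\gamma>0$,

$$\lim_{a\uparrow b_+}\limsup_nP\Big\{n^{1/2}\sup_{t\ge a}|\tilde F(t-\mu)-F(t)|>\gamma\Big\}=0. \tag{17}$$

Fix $0<a_0<a<b_+$. For $t\ge a$ and $|z|\le1/2$, apply Lemma 4 with $x=z+t-\mu\ge-1$. The proof of Theorem 1 and Corollary 1(b) show that $\xi\to0$ and $D\to0$ in probability. Since $F(a)>F(a_0)$, all the points $t^*$ and $\hat t$ of that lemma exceed $a_0$ with probability tending to one. Then

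$$|F(\hat t)-F(t)|\le C\xi\sup_{u>a_0}f(u)+C\zeta,$$

where $\zeta$ is chosen as follows.

- If $b_+=\infty$, take $a_0=2^{k+1}$ and $\zeta=\eta_k$, by Lemma 4(c). Lemma 2(c) bounds the conditional probability of $\{n^{1/2}\zeta>C\gamma\}$ by $C\sum_{l\ge k}\exp\{-\gamma^2/(4^lT_l)\}$. This tends to zero as $k\to\infty$.
- If $b_+<\infty$, take $\zeta=(1+b_+)\omega(\tau)$ with $\tau=\sup_{u>a_0}\sigma(u)$, by Lemma 4(b). Here $\sigma$ is defined in Lemma 3. Continuity of $f$ gives $\tau\to0$ as $a_0\uparrow b_+$, and Lemma 2(b) applies.

In both cases $\sup_{u>a_0}f(u)\to0$. With probability tending to one, the supremum in (13) involves only $p\ge F(a_0)$. By Lemma 1, it is $O_P(\{S(a_0)/n\}^{1/2})$, with limiting tail bounds that do not depend on $a_0$. This proves (17).

Statement (17), its mirror image and (16) give asymptotic tightness in $\ell^\infty(\mathbb R)$ and convergence of the finite-dimensional distributions. Hence $n^{1/2}\{\tilde F(\cdot-\mu)-F\}$ converges weakly in $\ell^\infty(\mathbb R)$ [van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.6]. The limit $W$ is centered Gaussian and continuous on $(b_-,b_+)$. It tends to zero at the ends of that interval and is zero outside it.

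Both $W$ and $f$ are uniformly continuous. The shift by $\hat m+\mu$ can therefore be expanded uniformly on $\mathbb R$. This gives the limit $W-fW(0)/f(0)$. □

**Lemma 1.** *Let $X_1,\dots,X_n$ be independent real random variables. Put*

$$M_l=\sup_{v\ge v_0}\Big|\sum_{i\le l}a_i\{1(X_i>v)-P(X_i>v)\}\Big|,$$

*where $v_0\ge-\infty$. Then $E\max_lM_l^2\le32\sum a_i^2$. If $0\le a_i\le w$ and $\sum a_iP(X_i>v_0)\le p$, then*

$$P(\max_lM_l>x)\le4\exp\big[-\min\{x^2/(16wp),\ x/(4w)\}\big].$$

*Proof.* The sequence $M_l$ is a submartingale. Symmetrize with independent signs $s_i$. Given the $X_i$, the sums $\sum s_ia_i1(X_i>v)$ are partial sums of $\sum s_ia_i1(X_i>v_0)$, taken in decreasing order of $X_i$. The inequalities of Doob, symmetrization and Lévy contribute the factors $4$, $4$ and $2$ to the first claim.

For $0<\theta\le1/(2w)$, symmetrization and Lévy's inequality give

$$Ee^{\theta M_n}\le4E\exp\Big\{2\theta^2\sum a_i^21(X_i>v_0)\Big\}\le4e^{4\theta^2wp}.$$

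Apply Doob's inequality with $\theta=\min\{x/(8wp),1/(2w)\}$. □

**Lemma 2.** *Under Assumption 2, conditionally on a design satisfying (10):*

(a) $P(\xi+\xi'>C\lambda n^{-1/2})\le Ce^{-\lambda^2}$ *for* $0<\lambda\le n^{1/2}$;

(b) $P\{\omega(\tau)>C\lambda(\tau/n)^{1/2}\}\le Ce^{-\lambda^2}$ *for* $0<\lambda\le(n\tau)^{1/2}$;

(c) $P(\eta_k>Cx)\le C\sum_{l\ge k:\,T_l>x}\exp\{-nx^2/(4^lT_l)\}$ *for* $x>0$.

*Proof.* In (a) and (b) we may assume $\lambda\ge1$. The mean of $e_s(v)+H(v)$ lies between $H(v-\rho)$ and $H(v+\rho)$, so $|Ee_s(v)|\le\rho$. The centered part of $e_s(v)$ is a difference of two integrals of the form

$$\int_{-3/2}^u\sum_iw_i(z)\{1(V_i\le v')-F(v'-Z_i)\}\,dz.$$

Such an integral is linear in $u$ on each cell. At cell boundaries it is a partial sum with weights $\bar w_i$, the observations being ordered by cell. Lemma 1 with $p=3$ therefore bounds $\xi$. It bounds $\xi'$ directly. This proves (a).

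The function $h$ is $K$-Lipschitz, so $\bar H(v)\ge h(v)^2/(2K)$. Consequently

$$|Ee_s(v)|\le\rho h(v)+K\rho^2\le C\{(\bar H(v)/n)^{1/2}+1/n\}.$$

For $j\ge0$, let $\mathcal V_j=\{v:\bar H(v)\le2^j\tau\}$, which is a half-line or the whole line. Since $\tau\ge1/n$, the bias on $\mathcal V_j$ is at most $C(2^j\tau/n)^{1/2}\le C2^j\tau$. For fixed $s$, Lemma 1 therefore applies on $\mathcal V_j$ with $p=C2^j\tau$. Using $\lambda\le(n\tau)^{1/2}$, we get

$$P\Big\{\sup_{\mathcal V_j}|e_s|>C\lambda2^j(\tau/n)^{1/2}\Big\}\le4\exp(-2^j\lambda^2).$$

If $j$ is the least index with $v\in\mathcal V_j$, then $\tau/\{\tau+\bar H(v)\}\le2^{1-j}$. Sum over $j$, over the three values of $s$, and over the two tails. Since $w\le A(\tau/n)^{1/2}$, (b) follows.

In (c), indices with $T_l\le x$ cannot contribute. For the others, apply (b) with $\tau=T_l$ and $\lambda=n^{1/2}x/(2^lT_l^{1/2})$, which is at most $(nT_l)^{1/2}$. □

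**Lemma 3.** *Let Assumption 2 hold. Put $v_*=1/2+1/(2K)$, $c_0=1/(2K^2)$ and $\sigma(t)=S(t)+(1+|t|)f(t)$. Then $h\ge c_0$ on $[-v_*,v_*]$, $\sigma\le C$ everywhere, and $\sigma(t)\le CS(t/2)$ for $t\ge1$. Moreover,*

$$f(t)\le C\tau\,\frac{h(v)}{\tau+\bar H(v)}\qquad\text{if }v\ge-v_*,\ t\ge v+\tfrac12,\ \tau>0\text{ and }\sigma(t)\le\tau. \tag{18}$$

*Proof.* For $|v|\le v_*$, the intervals $[v-1/2,v+1/2]$ and $[-1/K,1/K]$ overlap in length at least $1/(2K)$. This gives the first claim. The bounds on $\sigma$ follow from $|t|f(t)/2\le K|F(t)-F(t/2)|$.

For $v\ge-v_*$ we have $h(u)\le Ch(v)$ for $u\ge v$, and $f(t)\le Ch(v)$ for $t\ge v+1/2$. Indeed, for $v\le1/2$ these follow from $h(v)\ge c_0$. For $v>1/2$ they follow by integrating Assumption 2(b). Therefore

$$\bar H(v)=\int_v^{t+1/2}h+\bar H(t+\tfrac12)\le C(1+|t|)h(v)+S(t).$$

Multiplying by $f(t)$ gives $f(t)\bar H(v)\le C\sigma(t)h(v)$. Adding $\tau f(t)\le C\tau h(v)$ proves (18). □

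**Lemma 4.** *Let $F\in\mathcal F(K,T)$ and $\xi\le c_0/(8K)$. Let $x\ge-1$ and $|z|\le1/2$. Write $x=s+N$, where $N=0$ if $x\le1$, and otherwise $N$ is an integer and $s\in(0,1]$. Put*

$$t^*=q(s)+N-z,\qquad \hat t=q(x)-z,$$

*and let $\mathcal J$ be the interval between $t^*$ and $\hat t$. Then:*

(a) $|t^*-(x+\mu-z)|\le C\xi$.

(b) *If $(a,a')\subset\mathcal J$, $\tau>0$ and $\tau\ge\sup_{t>a}\sigma(t)$, then $F(a')-F(a)\le C(1+|a'|)\,\omega(\tau)$.*

(c) *For $k\ge0$, the $F$-probability of $\mathcal J\cap(2^{k+1},\infty)$ is at most $C\eta_k$.*

(d) *$D\le C(\xi+\eta_0)$, and this holds without the restriction on $\xi$.*

*Proof.* (a) By (11) and Lemma 3, $|q(s)-s-\mu|\le\xi/c_0\le1/(8K)$.

(b) We may assume $N\ge1$. Put $u_j=q(s+j)$ and $v_j=u_{j+1}-1$. By the proof of (a), $u_0\ge-1/2-1/(8K)$. If $u_j\ge-1/2-1/(8K)$, then (12) gives

$$H(v_j)\ge H(u_j)-2\xi>H(-v_*).$$

Thus $v_j>-v_*$ and $u_{j+1}>0$. By induction, all $u_j$ and $v_j$ are at least $-v_*\ge-1$.

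Let $\Phi(t)$ be the $F$-probability of $(a,a')\cap(-\infty,t]$. Put $t_j=u_j+N-j-z$, so that $t_0=t^*$ and $t_N=\hat t$. We claim that

$$|\Phi(t_{j+1})-\Phi(t_j)|\le C\omega(\tau),\qquad 0\le j<N. \tag{19}$$

If $\omega(\tau)>\tau/2$, this follows from $\Phi\le S(a)\le\tau$.

Otherwise, put $\kappa=\omega(\tau)/\tau\le1/2$ and $\Psi=\tau+\bar H$. By (12) and the definition of $\omega$,

$$|\Psi(u_j)-\Psi(v_j)|\le\kappa\{\Psi(u_j)+\Psi(v_j)\}.$$

Hence $|\log\Psi(u_j)-\log\Psi(v_j)|\le3\kappa$. The points $t_j$ and $t_{j+1}$ are the translates of $u_j$ and $v_j$ by the same amount $N-j-z\ge1/2$. So (18) gives

$$|\Phi(t_{j+1})-\Phi(t_j)|\le C\tau\Big|\int_{u_j}^{v_j}\frac{h}{\Psi}\Big|=C\tau\,|\log\Psi(u_j)-\log\Psi(v_j)|\le C\omega(\tau).$$

This proves (19).

Since $t_j\ge N-j-3/2$, the increment in (19) vanishes when $N-j\ge a'+5/2$. At most $|a'|+3$ increments remain, however large $N$ is. The sum of all the increments is $\pm\{F(a')-F(a)\}$, which proves (b).

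(c) Let the set in question have endpoints $a<a'$ and probability $p>0$. Choose $j\ge k$ with $2^{j+1}\le a<2^{j+2}$, and put $a_1=2^{j+3}$. For $t>a$, Lemma 3 gives $\sigma(t)\le CT_j$. By (b), the interval $(a,\min(a',a_1))$ has probability at most

$$\min\{T_j,\ C2^j\omega(T_j)\}\le C\eta_k.$$

If that probability is at least $p/2$, we are done.

Otherwise, choose $a_2\in(a_1,a')$ with $F(a_2)-F(a_1)=p/4$, and choose $l$ with $2^l\le a_2<2^{l+1}$. Since $p\le S(a)$,

$$T_l\ge S(a_2)\ge S(a)-3p/4\ge S(a)/4\ge p/4.$$

For $t>a_1$ we have $t/2>a$, so $\sigma(t)\le CS(a)\le CT_l$. Part (b), applied to $(a_1,a_2)$, gives $p/4\le C2^l\omega(T_l)$. Hence $p\le C\min\{T_l,2^l\omega(T_l)\}\le C\eta_k$.

(d) If $N\ge1$, then $\mathcal J\subset[-3/2,\infty)$. By (b) with $\tau=C$, its part below $2$ has probability at most $C\xi$. Combine this with (a), with (c) for $k=0$, and with the reflected argument for $x<-1$. If $\xi>c_0/(8K)$, use $D\le1$. □

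**Lemma 5.** *Let $|Z|\le B$, $L\ge1$ and $\tau>0$. Let $f_0$ be an infinitely differentiable density such that $Lf_0/\tau$ and $-L^2f_0'/\tau$ lie in $[1/A_0,A_0]$ on $[0.6L,0.9L]$. There are constants $\theta_0,C>0$, depending only on $A_0$ and $B$, such that for each $0<\theta\le\theta_0$ there is an infinitely differentiable pair $(F_1,\Lambda_1)$ with the following properties.*

(a) *$F_1=F_0$ outside $[0.7L,0.8L]$. On that interval $f_1$ is decreasing and $|f_1/f_0-1|\le C\theta$. Also $1/2\le\Lambda_1'\le2$.*

(b) *$\|F_1-F_0\|\ge\theta\tau/A_0$.*

(c) *The Kullback–Leibler divergence of the law of $(Z,Y)$ under $(F_1,\Lambda_1)$ from its law under $(F_0,\mathrm{id})$ is at most $C\theta^2\tau/L^2$.*

*Proof.* Fix an infinitely differentiable $\varphi\ge0$, supported in $[0.7,0.8]$, with maximum $1$. Put

$$\psi(x)=x+\theta L\varphi(x/L),\qquad F_1=F_0\circ\psi.$$

For small $\theta$ we have $1/2\le\psi'\le2$, and $\psi$ maps $[0.7L,0.8L]$ onto itself. On that interval $|f_1-f_0|\le C\theta\tau/L$, and

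$$f_1'=f_0'(\psi)\psi'^2+f_0(\psi)\psi''\le-\frac{\tau}{4A_0L^2}+\frac{C\theta\tau}{L^2}<0.$$

This gives the claims about $F_1$ in (a). Evaluating $F_1-F_0$ where $\varphi(x/L)=1$ gives (b).

If $L<20B$, take $\Lambda_1=\mathrm{id}$. The divergence is at most $\int(f_1-f_0)^2/f_0\le C\theta^2\tau$, which is at most $C\theta^2\tau/L^2$ after a change of $C$.

If $L\ge20B$, take $\Lambda_1=\psi^{-1}$. The divergence is unchanged when $Y$ is replaced by $\psi^{-1}(Y)$. Under the two models, this variable has the conditional densities

$$p_1(y\mid z)=f_0(\psi(y-z))\psi'(y-z),\qquad p_0(y\mid z)=f_0(\psi(y)-z)\psi'(y).$$

They agree unless $y\in[0.7L-B,\,0.8L+B]$. For such $y$, both arguments of $f_0$ lie in $[0.6L,0.9L]$, and

$$|\psi(y-z)-\psi(y)+z|\le C\theta,\qquad |\psi'(y-z)-\psi'(y)|\le C\theta/L.$$

Thus $|p_1-p_0|\le C\theta\tau/L^2$ and $p_0\ge\tau/(2A_0L)$ there. The divergence is at most $\sup_z\int(p_1-p_0)^2/p_0\,dy\le C\theta^2\tau/L^2$. □

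*Remark.* The Cauchy density satisfies the hypothesis of Lemma 5 with $\tau=1/L$. Take $L=n^{1/3}$ and any small fixed $\theta$. The alternative density is within a factor $1+O(\theta)$ of the Cauchy density, and the divergence between the sample laws is $O(\theta^2)$. Yet $\|F_1-F_0\|\ge c\,\theta n^{-1/3}$. The two-point bound then gives a risk of order at least $n^{-1/3}$ at one of these two models.

**Lemma 6.** *Let Assumption 1 hold. Let $\chi_i(v)$ denote either $1(V_i\le v)-F(v-Z_i)$ or $1(\varepsilon_i\le v)-F(v)$. Uniformly in $|u|\le3/2$ and $v\in\mathbb R$,*

$$n^{1/2}\int_{-3/2}^u\sum_iw_i(z)\chi_i(v)\,dz=n^{-1/2}\sum_{i:\,-3/2\le Z_i\le u}\frac{\chi_i(v)}{d(Z_i)}+o_P(1).$$

*The two processes on the right converge weakly, and jointly, to centered Gaussian processes with bounded, uniformly continuous paths.*

*Proof.* Work on $\Omega_n$, and sum only over $|Z_i|\le3/2$. The left side differs from $n^{1/2}\sum_{Z_i\le u}\bar w_i\chi_i(v)$ by at most $n^{1/2}/J$, which tends to zero.

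Put $\hat d(z)=J\,\#I(z)/n$, so that $\bar w_i=1/\{n\hat d(Z_i)\}$. Order the observations by $Z_i$. By the first part of Lemma 1, the conditional second moment of the supremum of the remaining error is at most

$$\frac{32}{n}\sum_i\Big\{\frac1{\hat d(Z_i)}-\frac1{d(Z_i)}\Big\}^2.$$

The summands are bounded by $4/m_d^2$. Since $J\to\infty$ and $J/n\to0$, Lebesgue's differentiation theorem and Chebyshev's inequality give $\hat d(Z_1)-d(Z_1)\to0$ in probability on $\{|Z_1|\le3/2\}$. By exchangeability and bounded convergence, the displayed average tends to zero in probability. This proves the expansion.

The index classes are formed by sums and products from indicators of intervals and half-planes, bounded monotone functions, and the bounded function $1(|z|\le3/2)/d(z)$. They are therefore Donsker [van der Vaart and Wellner (1996), Section 2.10]. Because $Z$ has a density and $F$ is continuous, their elements depend uniformly continuously on $(u,v)$ in $L^2$. This gives the stated path properties. □
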